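# On Deciding Sets with Cardinality Constraints in Alternating Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantifier-Free Boolean Algebra with Presburger Arithmetic (QFBAPA) expresses constraints on finite sets and their sizes. Marnette, Kuncak and Rinard decided its satisfiability in alternating polynomial time, and hence in polynomial space. Kuncak and Rinard later placed the problem in NP, using certificates whose worst-case length is at least nearly quadratic.

We show that the satisfiability of a QFBAPA formula of length $n$, written over a fixed alphabet with constants in binary, is decidable in **alternating time $O(n)$**. This bound is optimal for machines that read their input sequentially. It also gives a deterministic algorithm that runs in space $O(n)$ and time $2^{O(n)}$.

The result rests on a theorem about integer programs. Consider $m$ linear equations with integer coefficients of absolute value at most $\Delta$, an arbitrary integer right-hand side, and total length $L$. Their solvability in natural numbers is decidable in alternating time $O(m\log(2m\Delta)+\log L)$, given random access to the input.

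## 1. Introduction

A program analysis that abstracts containers by sets often needs to relate the sizes of those sets to integer variables. QFBAPA is the basic logic for such verification conditions. Its difficulty is that $\sigma$ set variables determine $2^\sigma$ Venn regions, whose sizes may themselves be exponentially large.

**Known bounds.** The main theorem of Marnette, Kuncak and Rinard [1, Theorem 1] places QFBAPA in PSPACE by means of an alternating polynomial-time algorithm. Kuncak and Rinard [2] proved NP-completeness. For a formula with $d$ cardinality terms, their certificate lists on the order of $d\log d$ regions, at $\sigma$ bits each, together with their sizes. Both $d$ and $\sigma$ can be of order $n/\log n$, so the list alone can take order $n^2/\log n$ bits.

Later work on integer programming can also be applied, through the reduction in Section 3. Dynamic programming [4, 5] then takes time $2^{O(n)}$ and exponential space. The space-efficient algorithm of [6] takes time $2^{O(n\log n)}$. None of these results gives linear space, and alternating linear time is a stronger requirement still.

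The contributions of this paper are the following.

- **An alternating linear-time algorithm for QFBAPA** (Theorem 2). The algorithm covers the whole logic of [1], including integer variables, binary coefficients and divisibility by constants. The bound complements membership in NP; it does not shorten NP certificates.
- **An alternating algorithm for few equations** (Theorem 1). With random access to the input, feasibility is decidable in alternating time $O(m\log(2m\Delta)+\log L)$. Up to a constant factor, this is the logarithm of the running time of the dynamic programs.

**The main idea.** A divide and conquer algorithm that guesses a fresh vector of partial sums at each level pays for the full vector every time. We split a solution so that its two parts are additively independent. The numbers of sums in the two parts then multiply, and a continuity argument finds a split in which each part has at most the square root of the original number. After hashing, the number of bits handled halves at each level, and the total cost is a convergent series.

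Section 3 reduces QFBAPA to systems with few equations. Section 4 constructs the splitting, and Section 5 derives the two theorems.

## 2. Constraints and Machines

***QFBAPA.*** Formulas are propositional combinations of atoms

$$B_1=B_2,\qquad B_1\subseteq B_2,\qquad T_1=T_2,\qquad T_1\le T_2,\qquad K\ \mathrm{dvd}\ T.$$

Set expressions $B$ are built from set variables, $\mathbf 0$ and $\mathbf 1$ by union, intersection and complement. They denote subsets of a finite universe, whose size is $|\mathbf 1|$. Terms $T$ are built from integer variables, integer constants $K$ and cardinalities $|B|$ by $T_1+T_2$ and $K\cdot T$. A *CBAC constraint* [1] is a conjunction of atoms $|B|=K$. Formulas are fully parenthesized strings over a fixed alphabet, with constants in binary.

**Preliminaries.** Logarithms are binary. For a finite set $C$ of positive integers, $\Sigma_h(C)$ is the set of sums of at most $h$ elements of $C$, with repetition allowed. It contains $0$. We identify a multiset with its vector of multiplicities.

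***Machines.*** We use multitape alternating Turing machines. A *random-access* machine is given the length $L$ of its input and reads input bits through an address tape.

We keep such machines in *final-query form*. To read a bit, the machine guesses its value and branches universally: one branch checks the guess and halts, and the other continues. Each path then reads at most one input bit, as its last step. If the input is the output of another computation, this step can be replaced by a call to the machine for that computation. The call never returns, so **running times add under composition**.

FACT 1 (Chandra, Kozen and Stockmeyer [7]). *Random-access alternating time $t\ge\log L$ can be simulated in deterministic space $O(t)$. A logarithmic-space predicate is decidable in random-access alternating time $O(\log^2L)$, and hence in ordinary alternating time $O(L)$.*

We write $\mathrm{TC}^0$ for DLOGTIME-uniform $\mathrm{TC}^0$.

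FACT 2 ([8, 9]). *The $\mathrm{TC}^0$ functions are closed under composition, and under quantification and counting over indices of $O(\log L)$ bits. They include iterated addition, iterated multiplication and division of binary integers. Each of their output bits is decidable in random-access alternating time $O(\log L)$.*

We apply Fact 2 to inputs padded to length $2^{O(t)}$, at a cost of $O(t)$ alternating steps. Sets of numbers are represented by characteristic tables. The next lemma is a form of the known algorithm for unary subset sum [10].

LEMMA 1. *Given $V\subseteq\mathbb N^3$ and $h\in\mathbb N$, with all numbers bounded by the input length, the set of sums of at most $h$ members of $V$ is computable in $\mathrm{TC}^0$.*

***Proof.*** Pack each vector into one integer $v$ in base $hL+1$. Choose $e$ polynomial in $L$ with $2^e>(|V|+1)^h$. The sums are the positions of the nonzero base-$2^e$ digits of $(1+\sum_v2^{ev})^h$. ∎

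## 3. From QFBAPA to Few Equations

Let $f$ be a formula of length $n$. We transform it in four steps.

*1. Atoms.* Occurrences of atoms are disjoint substrings of $f$. For a small constant $\varepsilon>0$ there are only $O(\sqrt n)$ strings shorter than $\varepsilon\log n$, so $f$ has $O(n/\log n)$ distinct atoms. We treat each distinct atom once.

Read $B_1\subseteq B_2$ as $|B_1\cap B_2^c|=0$, and $B_1=B_2$ as $|B_1\cap B_2^c|+|B_2\cap B_1^c|=0$. Read $0\ \mathrm{dvd}\ T$ as $T=0$. In any other divisibility atom we may take $K>0$. Read it as $r=0$ and add the equations

$$T=K\cdot q+r,\qquad r+r'+1=K,$$

with fresh variables $q\in\mathbb Z$ and $r,r'\in\mathbb N$. These equations are always solvable and determine $r$.

*2. Cases.* Each atom now compares two terms. Guess the sign of their difference, and record it as $T_1=T_2$, $T_1+1+v=T_2$ or $T_1=T_2+1+v$, with a fresh $v\in\mathbb N$. The guess fixes the truth value of $f$. If that value is false, output the equation $0=1$.

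*3. Large and nested multipliers.* Regard an additive constant $K$ as $K\cdot1$. The multipliers have $O(n)$ binary digits in total. Number these digits consecutively along each path from the root of a term. Let $\beta=\lceil\log n\rceil$, and choose the first residue class modulo $\beta$ that contains the fewest digits. Mark every product whose multiplier has a digit in that class. There are $O(n/\beta)$ marked products.

For a marked product $K\cdot T$ whose multiplier has $k$ digits, write $K=\sum_{e<\lceil k/\beta\rceil}K_e2^{\beta e}$ with $|K_e|<2^\beta$. Replace the product by $\sum_eK_ey_e$, where the $y_e$ are fresh integer variables with equations $y_0=T$ and $y_{e+1}=2^\beta y_e$. Marked products inside $T$ are treated in the same way. This adds $O(n/\beta)$ equations.

Consecutive unmarked multipliers on a path have fewer than $\beta$ digits altogether. Each equation therefore expands into $O(n)$ summands with factors of absolute value at most $4^\beta$.

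*4. Venn regions.* Introduce an unknown $x_\alpha\in\mathbb N$ for each $\alpha\in\{0,1\}^\sigma$. Replace $|B|$ by the sum of those $x_\alpha$ for which $\alpha$ satisfies $B$. Every choice of region sizes is realized by some sets. Finally, write each integer variable as a difference of two natural variables.

We never store the resulting system. Computing one of its entries requires matching parentheses, comparing substrings, arithmetic on $O(\log n)$ bits, and evaluating propositional formulas. All of these take logarithmic space, the last by [11]. This proves the following.

LEMMA 2. *A QFBAPA formula $f$ of length $n$ and a guess of $O(n)$ bits determine a system $Ax=b$ with $O(n/\log n)$ equations, $2^{O(n)}$ unknowns, and entries of absolute value $O(n^3)$. The formula is satisfiable iff for some guess the system is solvable over $\mathbb N$. Each bit of the system is computable in logarithmic space from $f$, the guess and the address of the bit.*

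## 4. Selection Trees

This section shows how a short key can select, from an exponentially large set, enough elements to carry a real solution. Section 5 returns from real solutions to integer ones.

Let $s=2^D\ge256$ and $G\subseteq[1..2^{s/2}]$.

DEFINITION 1 (Short Relations). *A vector $z\in\mathbb Z^G$ is a* short relation *if $\sum_az_aa=0$ and $\|z\|_1\le8s^2$. We write $W$ for the real span of the short relations.*

LEMMA 3 (Selection). *There is a map that assigns to $G$ and a key $\kappa$ of $O(s)$ bits a set $\mathrm{Sel}(G,\kappa)\subseteq G$, with the following properties.*

1. *For every $y\in\mathbb R_{\ge0}^G$ there are a key $\kappa$ with $|\mathrm{Sel}(G,\kappa)|<2s$ and a vector $\lambda\ge0$ supported on $\mathrm{Sel}(G,\kappa)$ such that $\lambda-y\in W$.*
2. *For every key, membership in $\mathrm{Sel}(G,\kappa)$ is decidable in random-access alternating time $O(s)$.*

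The proof occupies the rest of the section.

### 4.1 Balanced Splits

For $C\subseteq G$ and $y\ge0$ supported on $C$, let

$$P(C,y)=\{\lambda\ge0:\ \operatorname{supp}\lambda\subseteq C,\ \lambda-y\in W\}.$$

This is a nonempty polytope, because $\sum_a\lambda_aa$ is constant on it and every $a$ is positive. For a cost vector $\gamma\in\mathbb R^C$, let $\mathrm{Opt}(C,y,\gamma)$ be the union of the supports of the minimizers of $\gamma\cdot\lambda$ on $P(C,y)$.

LEMMA 4. *Let $E=\mathrm{Opt}(C,y,\gamma)$. If $z\in W$ is supported on $C$ and nonnegative outside $E$, then $\gamma\cdot z\ge0$. Equality holds iff $z$ is supported on $E$.*

***Proof.*** Averaging gives a minimizer $\lambda$ with support exactly $E$. For small $\varepsilon>0$ we have $\lambda+\varepsilon z\in P(C,y)$, so $\gamma\cdot z\ge0$. In the case of equality this point is a minimizer, so $z$ vanishes outside $E$. Conversely, if $z$ is supported on $E$, the inequality applies to both $z$ and $-z$. ∎

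Given a modulus $q$, the *label* of an integer $a$ is the number $t(a)\in[1..q]$ congruent to $a$.

LEMMA 5 (Balanced Split). *Let $\emptyset\ne E\subseteq G$, let $y\ge0$ be supported on $E$, and let $1\le h\le2s^2$. Suppose that the elements of $\Sigma_{2h}(E)$ are distinct modulo $q$. Then there are a* pivot *$\pi\in E$ and a cost $\chi\in\mathbb R^E$ such that:*

1. *$\chi(a)=t(a)$ if $t(a)<t(\pi)$, and $\chi(a)=0$ if $t(a)>t(\pi)$;*
2. *the parts $F^<$ and $F^>$ of $F=\mathrm{Opt}(E,y,\chi)$ with labels below and above $t(\pi)$ satisfy*
$$|\Sigma_h(F^<)|,\ |\Sigma_h(F^>)|\le|\Sigma_{2h}(E)|^{1/2}.$$

***Proof.*** List $E$ as $a_1,\dots,a_p$ by increasing label. Call a set $I$ *large* if $|\Sigma_h(I)|>|\Sigma_{2h}(E)|^{1/2}$. The empty set is not large. For $\theta\in[0,p]$ put

$$\chi_\theta(a_j)=t(a_j)\cdot\min(1,\max(0,\theta-j+1)),\qquad F_\theta=\mathrm{Opt}(E,y,\chi_\theta).$$

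We first prove:

> (∗) If $I,J\subseteq F_\theta$, with $\chi_\theta=t$ on $I$ and $\chi_\theta=0$ on $J$, then $I$ and $J$ are not both large.

Suppose $v+w=v'+w'$ with $v,v'\in\Sigma_h(I)$ and $w,w'\in\Sigma_h(J)$. The difference $z$ of the corresponding multisets has norm at most $4h$, so it is a short relation supported on $F_\theta$. By Lemma 4,

$$0=\chi_\theta\cdot z\equiv v-v'\pmod q.$$

Hence $v=v'$ and $w=w'$. It follows that $|\Sigma_h(I)|\,|\Sigma_h(J)|\le|\Sigma_{2h}(E)|$, which proves (∗).

For $\theta\in[j-1,j]$, the pivot $a_j$ and the cost $\chi_\theta$ satisfy property 1. Suppose that for every such $j$ and $\theta$, either the lower part $F_\theta\cap\{a_1,\dots,a_{j-1}\}$ or the upper part $F_\theta\cap\{a_{j+1},\dots,a_p\}$ is large.

The polytope $P(E,y)$ has finitely many vertices, and a vertex that is not optimal at $\theta$ is not optimal nearby. Thus $F_{\theta'}\subseteq F_\theta$ for $\theta'$ near $\theta$. For fixed $j$, the values of $\theta$ with a large lower part therefore form a closed set, as do those with a large upper part. These two sets cover $[j-1,j]$ and are disjoint by (∗), so one of them is the whole interval.

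For $j=1$ the upper part is the large one, and for $j=p$ it is the lower part. So for some $j$ the upper part is large throughout $[j-1,j]$, and the lower part for pivot $a_{j+1}$ is large throughout $[j,j+1]$. At $\theta=j$, both $F_j\cap\{a_1,\dots,a_j\}$ and $F_j\cap\{a_{j+1},\dots,a_p\}$ are then large. This contradicts (∗). ∎

### 4.2 Constructing the Tree

Fix $y\in\mathbb R^G_{\ge0}$, and put

$$s_i=s/2^i,\qquad h_i=4s^2/2^i,\qquad c_i=(i+1)^2.$$

The nodes at level $i$ are the strings $\nu\in\{0,1\}^i$. Level by level, we give each node a set $C_\nu\subseteq G$ and a vector $y_\nu\ge0$ supported on it, such that

$$|\Sigma_{h_i}(C_\nu)|\le2^{s_i}.\tag{1}$$

The root receives $G$ and $y$. It satisfies (1) because $4s^22^{s/2}+1\le2^s$. At each level $i\le D$ we perform three steps.

*1. Hashing.* Choose a prime $q_i$ modulo which, for each node $\nu$ of the level, the elements of $\Sigma_{h_i}(C_\nu)$ are distinct. There are at most $2^i4^{s_i}$ positive differences to avoid, each with at most $s$ prime factors. Hence $q_i$ can be chosen with $O(s_i+\log s)$ bits. Let $t_i$ denote labels modulo $q_i$. They are distinct on each $C_\nu$.

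If $y_\nu=0$, the node is *void*: it has no pivot, and its children receive the empty set and the zero vector. The remaining steps apply to the other nodes.

*2. Thinning.* With $M_i=c_iq_i^{c_i}+1$, define the cost

$$\psi_i(a)=\sum_{e=1}^{c_i}t_i(a)^eM_i^{e-1}.$$

Let $E_\nu=\mathrm{Opt}(C_\nu,y_\nu,\psi_i)$, and let $y'$ be a minimizer. The set $E_\nu$ is nonempty since $y_\nu\ne0$.

*3. Splitting.* Apply Lemma 5 to $E_\nu$, $y'$, $h_{i+1}$ and $q_i$, obtaining $\pi_\nu$, $\chi_\nu$ and $F_\nu$. Put $C_{\nu0}=F_\nu^<$ and $C_{\nu1}=F_\nu^>$. Take a minimizer of $\chi_\nu$ on $P(E_\nu,y')$, and let $y_{\nu0}$ and $y_{\nu1}$ be its restrictions to these sets. The children satisfy (1). Modulo $W$, the vector $y_\nu$ equals $y_{\nu0}+y_{\nu1}$ plus a nonnegative weight on $\pi_\nu$.

At level $D+1$, inequality (1) allows fewer than two sums, so all the sets are empty. Consequently, **$y$ is congruent modulo $W$ to a nonnegative vector supported on the pivots**, and there are fewer than $2s$ pivots.

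Let $U_\nu$ be the set of pivots at $\nu$ and below. At a nonvoid node, $U_\nu\subseteq E_\nu$, and $U_\nu$ is the disjoint union of $U_{\nu0}$, $\{\pi_\nu\}$ and $U_{\nu1}$.

The purpose of thinning is to make the pivots cheap to name.

LEMMA 6. *One number in $[0..|E_\nu|]$ for each nonvoid node, and $0$ for each void node, can be stored in $O(s)$ bits in total, in fields whose widths depend only on $s$ and the level.*

***Proof.*** Suppose that two multisets of at most $c_i$ elements of $E_\nu$ have the same sum. They differ by a short relation, so they have the same $\psi_i$-cost by Lemma 4. The base-$M_i$ digits of this cost are the first $c_i$ power sums of the labels. By Newton's identities, these determine the multiset of labels padded with zeros to size $c_i$. Labels are positive and distinct, so the two multisets are equal.

Since $c_i\le h_i$, it follows from (1) that for $1\le c\le c_i$,

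$$(|E_\nu|/c)^c\le\binom{|E_\nu|+c}{c}\le2^{s_i}.$$

Thus $s_i/c+\log c+2$ bits suffice at level $i$. Take $c=\min(i+1,D-i+1)^2$. The total is at most

$$\sum_{i=0}^D\frac{s}{\min(i+1,D-i+1)^2}+\sum_{i=0}^D2^i\bigl(2\log(D-i+1)+2\bigr)=O(s).\qquad∎$$

### 4.3 Extracting the Pivots from a Key

A *key* consists of a number $u<2^s$, moduli $q_0,\dots,q_D$ in fields of $O(s_i+\log s)$ bits, and a rank $g_\nu$ for each node, stored as in Lemma 6. Its length is $O(s)$. Put $Q_i=q_iq_{i+1}\cdots q_D$.

Figure 1 describes the work done at one node. The root receives $(G,u)$, and each child receives the pair computed for it by its parent.

> **Decode** at a node $\nu$ of level $i$, on input $(T,v)$:
>
> 1. Reduce $v$ and the elements of $T$ modulo $Q_i$.
> 2. Among multisets of at most $2s$ elements of $T$ with sum $v$ modulo $Q_i$, consider those of least $\psi_i$-cost. Let $T'$ be the set of elements they use.
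> 3. Let $p_\nu$ be the $g_\nu$-th element of $T'$ in order of labels. Call elements with smaller labels *lower* and those with larger labels *upper*.
> 4. Among multisets of at most $2s$ elements of $T'\setminus\{p_\nu\}$ with sum $v-p_\nu$ modulo $Q_i$, consider those that minimize the sum of the labels of their lower elements. Let $T_{\nu0}$ and $T_{\nu1}$ be the sets of lower and upper elements they use.
> 5. Let $v_0$ be the least residue modulo $Q_i$ that occurs as the sum of the lower elements of a minimizer in step 4. Let $v_1=(v-p_\nu-v_0)\bmod Q_i$. Pass $(T_{\nu e},v_e)$ to child $\nu e$, for $e=0,1$.
>
> If a step is undefined, for example because $g_\nu=0$ or two labels coincide, return no pivot and pass $(\emptyset,0)$ to both children.

**Figure 1.** Decoding one node of a selection tree

Let $G_\nu=G$ at the root, and for $\nu$ at level $i$ let

$$G_{\nu e}=\{a\in G_\nu:\ a\bmod Q_i\in T_{\nu e}\}.$$

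Define $\mathrm{Sel}(G,\kappa)$ as the set of all $a$ such that, for some node $\nu$ that returns a pivot, $a\in G_\nu$ and $a\equiv p_\nu\pmod{Q_{|\nu|}}$. If some modulus is zero, let the set be empty.

***Proof of Lemma 3, part 1.*** Take the tree of Section 4.2 and its moduli, and let $u$ be the sum of all its pivots. Give void nodes rank $0$. We choose the other ranks from the root downwards, maintaining the following invariant at each nonvoid node:

> $U_\nu\subseteq G_\nu\subseteq C_\nu$, and after step 1 the set $T$ consists of the residues of $G_\nu$, while $v$ is the residue of $\sum U_\nu$.

The invariant holds at the root. Suppose it holds at $\nu$. Since $q_i$ divides $Q_i$ and $2s\le h_i$, reduction modulo $Q_i$ is injective on $\Sigma_{2s}(C_\nu)$. We may therefore identify $T$ with $G_\nu$, and the congruences in steps 2 and 4 with equalities.

If $\mu$ is a candidate in step 2, then $\mu-U_\nu$ is a short relation, supported on $C_\nu$ and nonnegative outside $E_\nu$. By Lemma 4, $U_\nu$ is a minimizer and every minimizer lies in $E_\nu$. Hence $U_\nu\subseteq T'\subseteq E_\nu$. Let $g_\nu\le|E_\nu|$ be the rank of $\pi_\nu$ in $T'$.

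The cost in step 4 is $\chi_\nu$, and $U_\nu\setminus\{\pi_\nu\}\subseteq F_\nu$. By Lemma 4 again, this set is a minimizer and every minimizer lies in $F_\nu$. This gives $U_{\nu e}\subseteq G_{\nu e}\subseteq C_{\nu e}$.

The sum of the lower elements of a minimizer is congruent to its cost modulo $q_i$. It is therefore congruent to $\sum U_{\nu0}$, and so equal to it by the choice of $q_i$. Thus $v_e\equiv\sum U_{\nu e}\pmod{Q_i}$ for both children. As $Q_{i+1}$ divides $Q_i$, the invariant passes to them.

It follows that $\mathrm{Sel}(G,\kappa)$ is exactly the set of pivots. ∎

***Proof of Lemma 3, part 2.*** For every key, the numbers received at level $i$ and the modulus $Q_i$ have $O(s_i+D^2)$ bits. The costs $\psi_i$ have $O(c_i^2(s_i+D))$ bits. So all numbers used at that level, including $2s$, have at most

$$\tau_i=O\bigl((i+1)^4(s/2^i+D^2)\bigr)$$

bits, and $\sum_{i\le D}\tau_i=O(s+D^7)=O(s)$.

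Regard Figure 1 as a single function of $(T,v)$ and the parameters $i,s,q_i,Q_i,g_\nu$, with its input padded to length $2^{O(\tau_i)}$. This function is in $\mathrm{TC}^0$. To see this, attach to each element a vector consisting of its residue, its cost and, in step 4, its residue again if it is lower and $0$ otherwise. Lemma 1 gives all sums of at most $2s$ such vectors, and quantification finds the optimal sums. An element is used by a minimizer iff subtracting its vector from some optimal sum leaves a sum of at most $2s-1$ vectors.

By Fact 2, one fixed machine in final-query form decides an output bit of a node at level $i$ in time $O(\tau_i)$. Its last query is of one of two kinds.

- The query concerns the output of the parent. We copy the address, clear the work tapes and restart the machine at the parent, in time $O(\tau_i)+D^{O(1)}$.
- The query concerns a parameter, the padding or the input of the root. Fact 2 answers it in time $O(s)$, and the path ends.

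A path visits each level at most once, so any output bit of any node is decided in time $O(s)$.

To test $a\in\mathrm{Sel}(G,\kappa)$, guess $\nu$ and choose universally one of the at most $D+2$ conditions that define membership. Each condition is either $a\in G$, or a test of one residue of $a$ against the output of one node. The residue is guessed and checked by Fact 2. The total time is $O(s)$. ∎

## 5. Deciding Feasibility and Satisfiability

Consider $Ax=b$, where $A$ has $m\ge1$ rows and integer entries in $[-\Delta..\Delta]$, with $\Delta\ge1$ an integer. The input has length $L$ and consists of the dimensions, $\Delta$, and fixed-width binary arrays for $A$ and $b$. Let $X$ be the set of distinct columns, and put

$$\Lambda=m\lceil\log(2m\Delta)\rceil.$$

Let $s$ be the power of two with $256\Lambda\le s<512\Lambda$.

### 5.1 Systems with Few Columns

The next lemma combines the support bound of [3] with a product bound of the kind proved in [12, 13]. Appendix A gives a direct proof.

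LEMMA 7. *Let $U\subseteq[-\Delta..\Delta]^m$.*

1. *If the subset sums of $U$ are distinct, then $|U|\le2\Lambda$.*
2. *If $b$ is an $\mathbb N$-combination of $U$, then it is one with coefficients $x_a$ such that at most $2\Lambda$ are nonzero and, for some linearly independent $B\subseteq U$,*
$$\prod_{a\in U\setminus B}(x_a+1)\le2^{3\Lambda}.$$

LEMMA 8. *For $U\subseteq[-\Delta..\Delta]^m$ with $|U|<2s$, whether a given vector is an $\mathbb N$-combination of $U$ is decidable in $\mathrm{TC}^0$ on input padded by a factor $2^{O(s)}$.*

***Proof.*** Quantify over $B$ and the coefficients outside $B$. By Lemma 7, these can be written with separators in $O(s)$ bits. Subtract their contribution from the given vector to obtain $b'$. Let $A_B$ be the matrix with columns $B$. Check that $A_B^\top A_B$ is nonsingular, that

$$z=(A_B^\top A_B)^{-1}A_B^\top b'$$

lies in $\mathbb N^B$, and that $A_Bz=b'$. Each determinant in Cramer's rule is a signed sum of at most $m!\le2^\Lambda$ products, so Fact 2 applies. ∎

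### 5.2 The Algorithm

Put $R=2\Delta s^6+1$, and pack a column $a$ into the positive integer

$$w(a)=R^m+\sum_{j=1}^m(a_j+\Delta)R^{j-1}.$$

Adding at most $s^6$ packed columns produces no carries from the lower $m$ digits. Their sum therefore determines both the number of columns and their vector sum.

With $\eta=\lceil\log(2m\Delta)\rceil$ we have $\log s\le9+2\eta$, so

$$\log w(a)\le1+m\log(3\Delta s^6)\le1+m(54+14\eta)\le69\Lambda\le s/2.$$

Hence Lemma 3 applies to every subset of $w[X]$.

> 1. Guess numbers $u_0,v<2^s$ and a key $\kappa$.
> 2. Check that $v\in\Sigma_{s^6}(w[X])$, and let $r$ be the vector sum that $v$ encodes.
> 3. Let $G=\{w(a):\ a\in X,\ u_0-w(a)\in\Sigma_s(w[X])\}$.
> 4. Let $U$ be the set of columns whose packed values lie in $\mathrm{Sel}(G,\kappa)$.
> 5. Accept iff $|U|<2s$ and $b-r$ is an $\mathbb N$-combination of $U$.

**Figure 2.** An alternating algorithm for the feasibility of $Ax=b$ over $\mathbb N$

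LEMMA 9. *The algorithm in Figure 2 accepts iff $Ax=b$ is solvable over $\mathbb N$.*

***Proof.*** If it accepts, then both $r$ and $b-r$ are sums of columns.

Conversely, take a solution $x\in\mathbb N^X$ with at most $2\Lambda\le s$ nonzero entries. Put

$$K=9s^4,\qquad H=\{a:x_a\ge K\},\qquad u_0=\sum_{a\in H}w(a).$$

We identify the set $G$ of step 3 with the corresponding columns, and write $Az=\sum_az_aa$ for any vector $z$ indexed by columns. Then $H\subseteq G$, and the absence of carries gives two properties:

- every short relation $z$ satisfies $Az=0$;
- for every $a\in G$, the vector $\sum H-a$ is a sum of at most $s$ columns.

Let $y_a=x_a-K$ on $H$ and $y_a=0$ on the rest of $G$. Lemma 3 gives a key with $|U|<2s$ and a real vector $\lambda\ge0$ supported on $U$ such that $\lambda-y\in W$. It suffices to show that $r=b-A\lfloor\lambda\rfloor$ is a sum of at most $s^6$ columns. The corresponding packed sum $v$ is then at most $s^62^{s/2}<2^s$.

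Choose a maximal $J\subseteq G$ whose vector subset sums are distinct. By Lemma 7, $|J|\le s$. By maximality, every $a\in G$ is a combination of $J$ with coefficients in $\{-1,0,1\}$. Fixing these combinations defines a linear map $\rho:\mathbb R^G\to\mathbb R^J$ that preserves integrality and satisfies

$$A\rho(z)=Az,\qquad\|\rho(z)\|_1\le s\|z\|_1.$$

The space $\rho(W)$ has a basis consisting of at most $s$ images of short relations, each of norm at most $8s^3$. Expand $\rho(\lambda-y)$ in this basis and round the coefficients down. We obtain an integer vector $g$ with $Ag=0$ and $\|\rho(\lambda-y)-g\|_1\le8s^4$. Now

$$e=\rho(y-\lfloor\lambda\rfloor)+g=\rho(\lambda-\lfloor\lambda\rfloor)-\bigl(\rho(\lambda-y)-g\bigr)$$

is an integer vector with $\|e\|_1\le2s^2+8s^4\le K$ and $Ae=Ay-A\lfloor\lambda\rfloor$. Therefore

$$r=\sum_{a\notin H}x_aa+K\sum H+Ae.$$

The last term subtracts at most $K$ columns, all from $G$. Pair each of them with one copy of $\sum H$, and replace the pair by a sum of at most $s$ columns. This writes $r$ as a sum of at most $sK+sK+K\le s^6$ columns. ∎

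THEOREM 1. *Let $Ax=b$ be an integer system of length $L$ with $m$ equations and matrix entries in $[-\Delta..\Delta]$. Its solvability over $\mathbb N$ is decidable in random-access alternating time $O(m\log(2m\Delta)+\log L)$.*

***Proof.*** Figure 2 is correct by Lemma 9. Step 1 guesses $O(s)$ bits. On inputs padded to length $L\cdot2^{O(s)}$, steps 2, 3 and 5 are in $\mathrm{TC}^0$ by Lemmas 1 and 8, and so are packing and unpacking. Each bit of the table for $\mathrm{Sel}(G,\kappa)$ takes time $O(s)$ by Lemma 3. Composing this constant number of machines in final-query form takes time $O(s+\log L)$. ∎

### 5.3 Consequences for Sets with Cardinalities

THEOREM 2. *The satisfiability of a QFBAPA formula of length $n$ is decidable by an ordinary multitape alternating Turing machine in time $O(n)$.*

***Proof.*** Make the guess of Lemma 2, and simulate the machine of Theorem 1 on the resulting system without writing the system down. Here $m=O(n/\log n)$, $\Delta=O(n^3)$ and $\log L=O(n)$, so the simulation takes time $O(n)$. The final query on each path is a logarithmic-space predicate of a string of length $O(n)$. By Fact 1 it takes a further $O(n)$ steps. ∎

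Satisfiability can depend on the last atom of a formula, so a machine with sequential input needs $\Omega(n)$ steps. Theorem 2 is optimal in that model.

COROLLARY 1.

1. *QFBAPA satisfiability is decidable deterministically in space $O(n)$ and, simultaneously, time $2^{O(n)}$.*
2. *It reduces in polynomial time to the truth of a quantified Boolean formula with $O(n)$ variables whose matrix is a Boolean circuit.*
3. *The satisfiability of a CBAC constraint of length $n$, with $d$ conjuncts and $\sigma$ set variables, is decidable in deterministic space $O(\sigma+d\log(2d)+\log n)$.*

***Proof.*** Part 1 follows from Fact 1 and a count of configurations. For part 2, insert idle moves so that existential and universal choices alternate, quantify over these $O(n)$ choices, and let a circuit simulate the resulting path. For part 3, the Venn-region system has $m=d$, $\Delta=1$ and $\log L=O(\sigma+\log n)$. Apply Theorem 1 and Fact 1, recomputing entries when they are read. ∎

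## 6. Related Work

***Sets with cardinalities.*** The closest results are the alternating algorithm of [1] and the NP algorithm of [2], which uses the sparse solutions of Eisenbrand and Shmonin [3]. Our treatment of atoms and Venn regions follows [1]. The number of nonempty regions needed in a model is studied in [14]. The matrices of Knop, Pilipczuk and Wrochna [15, Lemma 7] show that order $d\log d$ regions can be necessary, so a better sparsity bound cannot make the list of regions asymptotically shorter.

***Integer programs with few equations.*** Eisenbrand and Weismantel [4] and Jansen and Rohwedder [5] obtain time $(2m\Delta)^{O(m)}L^{O(1)}$ using large tables. Rohwedder and Węgrzycki [6] obtain polynomial space, at the price of a factor $O(\log m+\log\log\Delta)$ in the exponent. Theorem 1 concerns feasibility only. Product bounds such as Lemma 7 go back to Gomory's work on corner polyhedra and are developed in [12, 13]; we claim no novelty for that lemma. Randolph and Węgrzycki [16] use lexicographically least solutions to restrict the supports that must be considered.

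***Isolation and sumsets.*** Restricting to an optimal face and then applying a new cost is an idea from derandomized isolation, notably the work of Fenner, Gurjar and Thierauf [17]. Hashing modulo a small prime follows [18]. Working modulo short relations, and generating a set from a maximal subset with distinct subset sums, are standard in additive combinatorics [19]. To our knowledge, the balanced split and the resulting selection lemma are new.

## 7. Conclusions

We have reduced the alternating time needed for QFBAPA satisfiability from polynomial to linear, which also gives a deterministic linear-space algorithm. A key of linear length determines all the large Venn regions of some model, and each region can be recovered by a recursion whose total cost is linear. The hidden constants are large, and we make no claim about practical performance. We also prove no lower bound on deterministic space, or on alternating time with random access to the formula.

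## A. Proofs

***Proof of Lemma 7, part 1.*** Let $|U|=km$ with $k\ge0$ real. Each coordinate of a subset sum takes at most $km\Delta+1$ values, so

$$2^k\le km\Delta+1\le(k+1)m\Delta\le2\cdot2^{k/2}m\Delta.$$

Hence $|U|\le2m\log(2m\Delta)\le2\Lambda$. ∎

***Proof of Lemma 7, part 2.*** The case $b=0$ is trivial. Otherwise, let $x$ be the lexicographically least solution in $\mathbb N^U$. The map $y\mapsto\sum_ay_aa$ is injective on the integer vectors with $0\le y\le x$. Indeed, if $y\ne y'$ had the same image, one of the solutions $x\pm(y-y')$ would precede $x$. By part 1, the support of $x$ has size

$$h\le2m\log(2m\Delta)\le2m^2\Delta.$$

Let $k$ be the rank of the support. Keep $k$ coordinates on which the projection of its span is injective. Choose a basis $B$ within the support that maximizes $|\det A_B|\prod_{a\in B}x_a$. By Cramer's rule, each vector $x_{a'}a'$ is a combination of the vectors $x_aa$, $a\in B$, with coefficients in $[-1,1]$.

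The image of every $y$ with $0\le y\le x$ therefore lies in

$$\Bigl\{\sum_{a\in B}t_aa:\ -hx_a\le t_a<hx_a+1\Bigr\}.$$

This set is a disjoint union of $\prod_{a\in B}(2hx_a+1)$ integer translates of the half-open parallelepiped spanned by $B$. Each translate contains $|\det A_B|\le(m\Delta)^m$ integer points. Injectivity gives

$$\prod_{a\in U}(x_a+1)\le(m\Delta)^m(2h)^m\prod_{a\in B}(x_a+1).$$

Since $2hm\Delta\le(2m\Delta)^3$, the product over $U\setminus B$ is at most $2^{3\Lambda}$. ∎
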